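\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Attainable sets for step $2$ free Carnot groups\\ with positive controls: rank $4$ and large rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the attainable set of the control system with nonnegative controls on the free Carnot group of step $2$ and rank $r$,
and we count the switchings needed to reach its points by following one generator at a time.
For $r=4$ every boundary point is reached with $8$ switchings and every point with $9$ switchings. Both numbers are sharp.
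Modulo dilations, the attainable set of rank $4$ is a topological ball in a six-dimensional cube.
Its boundary lies on the facets of the cube, on seven explicit algebraic hypersurfaces and on their symmetric images.
For every $r\geqslant 3$ the number of switchings needed in the worst case lies between $r^2-9r^{3/2}$ and $r^2-r-1$,
both for the boundary and for the whole set. Asymptotically this is twice the dimension of the group.
\end{abstract}

\section{\label{sec-intro}Introduction}

Let $G$ be the free Carnot group of rank $r$ and step $2$. We write its elements as $(x,y)$, where $x\in\R^r$ and $y$ is a skew-symmetric $r\times r$ matrix, so that
$$
(x,y)\cdot(x',y')=(x+x',\,y+y'+xx'^T-x'x^T).
$$
We are interested in the set $\A$ of points attainable from the identity for the left-invariant system
\begin{equation}
\label{eq-system}
\dot x_i=u_i,\qquad \dot y_{ij}=x_iu_j-x_ju_i,\qquad u_1,\dots,u_r\geqslant 0 .
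\end{equation}

We call the indices $1,\dots,r$ \emph{letters}. \emph{An arc} $i^t$ is the motion with $u_i=1$ and all other controls zero during a time $t\geqslant0$, its \emph{duration}.
\emph{A word} $i_1^{t_1}\dots i_N^{t_N}$ is a concatenation of arcs, and \emph{a factor} is a group of consecutive arcs. We often omit the durations.
It is convenient to replace $y_{ij}$ by $p_{ij}=\frac12(x_ix_j+y_{ij})=\int x_i\,dx_j$ for $i\neq j$. The endpoint of a word is then given by
\begin{equation}
\label{eq-p}
x_i=\sum_{l\,|\,i_l=i}t_l,\qquad p_{ij}=\sum_{l<m\,|\,i_l=i,\ i_m=j}t_lt_m,\qquad p_{ij}+p_{ji}=x_ix_j .
\end{equation}
\emph{The length} $\ell(g)$ is the least number of arcs in a word with endpoint $g$. The numbers of switchings needed for the whole attainable set and for its boundary are
$$
s(r)=\sup_{g\in\A}\ell(g)-1,\qquad s_\partial(r)=\sup_{g\in\partial\A}\ell(g)-1 .
$$

The dilations $(x_i,y_{ij})\mapsto(c_ix_i,c_ic_jy_{ij})$, $c_i>0$, preserve $\A$, and the points of $\A$ with some $x_i=0$ belong to an attainable set of smaller rank.
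Hence everything is determined by the section $x=(1,\dots,1)$ of $\A$. In the coordinates $p_{ij}$, $i<j$, this section is a subset $\B_r$ of the cube $[0,1]^{r(r-1)/2}$.
It is invariant under permutations of letters and under \emph{the reversal} of words, which exchanges $p_{ij}$ and $p_{ji}$.

H.~Abels and E.\,B.~Vinberg~\cite{abels-vinberg} found $\B_3$ and related it to probability.
Given a word with $x=(1,\dots,1)$, let $\xi_1,\dots,\xi_r$ be independent random variables with $P(\xi_{i_l}=l)=t_l$. Then $p_{ij}=P(\xi_i<\xi_j)$, and the number of arcs is the total number of atoms.
In this language the description of $\B_3$ goes back to S.~Trybu{\l}a~\cite{trybula} and R.~Suck~\cite{suck}; see~\cite{vuksanovic-hildebrand} for the history and for results on probabilities along a cycle.
A.\,V.~Podobryaev~\cite{podobryaev} obtained $\B_3$ by methods of optimal control.
His theorem says that $\B_3$ is cut out of the cube by the quadric $p_{12}+p_{23}p_{31}=1$ and its symmetric images, and that the boundary is reached with at most $4$ switchings. He conjectured that these methods would also be of use for $r>3$.
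For arbitrary rank, a uniform bound on the length follows from the work of M.~Stoll~\cite{stoll} on two-step nilpotent Lie groups. There is no such bound in step $3$, see~\cite{stoll2}.

Here we extend the theorem of~\cite{podobryaev} to rank $4$. We prove that $s_\partial(4)=8$ and $s(4)=9$, and we list the words and the hypersurfaces that carry the curved part of $\partial\B_4$.
These numbers of switchings are the smallest ones allowed by a count of parameters, as in rank $3$. One might therefore expect $s(r)\sim\dim G\sim r^2/2$.
We show that this is false: both $s(r)$ and $s_\partial(r)$ are equal to $r^2-O(r^{3/2})$.

In rank $4$ we follow the plan of~\cite{podobryaev}. The maximum principle restricts the order of letters, and a second order condition of Agrachev--Gamkrelidze type~\cite{agrachev-gamkrelidze} excludes long words.
Bang-bang extremals are no longer periodic, and two monotone functions take the place of the Casimir function of rank $3$.
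The lower bound for large rank rests on a word whose short arcs are all forced by one strictly concave inequality.

Sections~\ref{sec-upper} and~\ref{sec-lower} contain the upper and the lower bound for arbitrary rank.
In Section~\ref{sec-types} we divide the extremals of rank $4$ into three types, which are studied in Sections~\ref{sec-bang} and~\ref{sec-singular}.
Section~\ref{sec-faces} deals with the faces of $\B_4$. The main theorem is stated in Section~\ref{sec-conclusion}.
Standard facts on semialgebraic sets are taken from~\cite{bcr}.

\section{\label{sec-upper}Upper bound for the number of switchings}

A word is \emph{shortest} if its number of arcs equals the length of its endpoint. In such a word all durations are positive and adjacent letters are different.
We begin with the usual Carath\'eodory argument, applied to one letter at a time; compare~\cite{shafrir} for a discrete version.

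\begin{proposition}
\label{prop-caratheodory}
In a shortest word the vectors $(1,(x_j)_{j\ne i})\in\R^r$, evaluated on the arcs of a letter $i$, are linearly independent.
The set $\A$ is closed and semialgebraic, and $\ell\leqslant r^2$ on $\A$.
\end{proposition}

\begin{proof}
The vector $(x_i,(p_{ji})_{j\neq i})$ at the endpoint is the linear combination of these vectors with the durations of the letter $i$ as coefficients.
A linear relation would allow us to change these durations, keeping the endpoint, until one of them vanishes. This proves the first claim. In particular, a shortest word has at most $r^2$ arcs.

For a fixed sequence of letters the map~\eqref{eq-p} is polynomial and proper on the nonnegative orthant. So the endpoints of all words form a closed semialgebraic subset of $\A$.
This subset is dense in $\A$, since a monotone curve $x(\cdot)$ is a uniform limit of monotone staircases, and the integrals $\int x_i\,dx_j$ converge.
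\end{proof}

\begin{proposition}
\label{prop-upper}
If $r\geqslant3$, then $\ell\leqslant r(r-1)$ on $\A$.
\end{proposition}

\begin{proof}
Let $n_i\leqslant r$ be the number of arcs of the letter $i$ in a shortest word. We may assume that $n_1=r$.

We claim that there is no unbounded continuous path $\theta\in[0,\infty)$ of real durations of the letters $2,\dots,r$ that starts at the given durations and preserves $x_j$ and $p_{jk}$ for all $j,k\geqslant2$.
Suppose there is one. Let $M(\theta)$ be the square matrix formed by the vectors of Proposition~\ref{prop-caratheodory} for $i=1$.
While it is invertible, unique durations of the letter $1$ restore the endpoint.
Let $[0,\theta_*)$ be the maximal interval on which $M(\theta)$ is invertible and all durations are positive.
Positive durations with fixed sums are bounded. Hence $\theta_*<\infty$, and the durations have a limit point as $\theta\to\theta_*$.
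The limit word has the same endpoint and the same number of arcs, so it is shortest. Thus its durations are positive and $M(\theta_*)$ is invertible. This contradicts the choice of $\theta_*$.

If $n_2=r$, then the $r-1$ linear conditions that fix $x_2,p_{32},\dots,p_{r2}$ leave a line of durations of the letter $2$, contrary to the claim.
If $n_2,n_3\geqslant r-1$, then for $j=2,3$ there is a nonzero variation $v_j$ of the durations of the letter $j$ that preserves $x_j,p_{4j},\dots,p_{rj}$.
The variation $\theta_2v_2+\theta_3v_3$ changes $p_{23}$ by an expression $c_2\theta_2+c_3\theta_3+c\,\theta_2\theta_3$.
Its zero set contains a line or a branch of a hyperbola through the origin, again contrary to the claim.

The same applies to any letters other than $1$. So the word has at most $r+(r-1)+(r-2)^2\leqslant r(r-1)$ arcs.
\end{proof}

\begin{proposition}
\label{prop-ball}
For $r\geqslant2$ the set $\B_r$ is star-shaped about the center of the cube and is homeomorphic to a closed ball of dimension $r(r-1)/2$. It is the closure of its interior, and
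$$
s(r)\geqslant \tfrac12r(r+1)-1,\qquad s_\partial(r)\geqslant\tfrac12r(r+1)-2 .
$$
\end{proposition}

\begin{proof}
Let $Y$ be the section $x=(1,\dots,1)$ of $\A$ in the coordinates $y$. It is compact, and $Y=-Y$ by reversal.
It has interior points, because $\A$ has them by Krener's theorem~\cite{agrachev-sachkov}.
Multiplying two points of the section dilated by $\theta$ and $1-\theta$, we get
$$
\theta^2Y+(1-\theta)^2Y\subset Y,\qquad 0\leqslant\theta\leqslant1 .
$$
For $\theta=\frac12$ this shows that $0$ is an interior point. Then $\theta^2y$ is an interior point for all $y\in Y$ and $\theta<1$.
So every ray from $0$ meets $\partial Y$ exactly once, the radial projection of $\partial Y$ onto a sphere is a homeomorphism, and $Y$ is a ball.

The points of $\B_r$ of length at most $N$ form a semialgebraic set of dimension at most $N-r$. Comparing this with the dimensions of $\B_r$ and $\partial\B_r$ gives the inequalities.
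\end{proof}

\section{\label{sec-lower}Lower bound for the number of switchings}

If a letter $I$ has total duration $1$, then $p_{KI}$ is the mean value of the nondecreasing function $x_K$ over the arcs of $I$. For a word with positive durations this has the following consequence.

\medskip
\noindent$(*)$ \emph{Suppose that $I$ and $J$ have total duration $1$, all arcs of $I$ precede all arcs of $J$, and $p_{KI}=p_{KJ}$. Then $x_K$ is constant from the first arc of $I$ to the last arc of $J$.}

\begin{proposition}
\label{prop-lower}
If $k,n\geqslant2$ and $r\geqslant k(n+6)$, then $s_\partial(r)\geqslant k(k-1)n(n+1)$.
Consequently, $s_\partial(r)\geqslant r^2-9r^{3/2}$ for all $r\geqslant2$.
\end{proposition}

\begin{proof}
For each \emph{class} $a=1,\dots,k$ take $n$ \emph{main letters} $(a,1),\dots,(a,n)$ and four \emph{guards} $\lambda_{a,0},\lambda_{a,1},\rho_{a,0},\rho_{a,1}$. The second index of a guard is read modulo $2$.
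Take also \emph{separators} $\sigma_a,\sigma'_a$ for $a<k$. This uses fewer than $k(n+6)$ letters.

Let $C_a$ be the word in which every main letter of every class $b\ne a$ occurs once, with duration $\varepsilon>0$, in lexicographic order. Put
$$
w_a=C_a\prod_{i=1}^n\bigl(\lambda_{a,i}\ (a,i)\ \rho_{a,i}\ C_a\bigr),\qquad
w=w_1\,\sigma_1\sigma_1'\,w_2\,\sigma_2\sigma_2'\cdots w_k,
$$
where all arcs outside the words $C_a$ have duration $1$.
The endpoint of $w$ lies on $\partial\A$, because the coordinate $p_{\sigma_1'\sigma_1}$ vanishes there and is nonnegative on $\A$.
Let $v$ be a shortest word with the same endpoint. We show that for some $\varepsilon$ it has more than $k(k-1)n(n+1)$ arcs.

\emph{Step 1: splitting into blocks.}
The coordinates $p$ of pairs of separators force the separators to be ordered in $v$ as in $w$.
By $(*)$ applied to $\sigma_a,\sigma_a'$, we have $v=v_1\sigma_1\sigma_1'v_2\cdots v_k$, and each letter has the same total duration in $v_a$ as in $w_a$.

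In both $v_a$ and $w_a$, divide by $\varepsilon$ the durations of the main letters of the classes $b\neq a$.
Let $\Delta^a(I,J)$ be the value of $p_{IJ}$ for the rescaled block $v_a$ minus its value for the rescaled block $w_a$.
These numbers are bounded uniformly in $\varepsilon$, and $\Delta^a(I,J)=-\Delta^a(J,I)$.
Pairs of arcs from different blocks contribute equally to $p_{IJ}$ in $v$ and in $w$. Since the endpoints coincide,
\begin{align}
&\Delta^a(I,J)=0 &&\text{for a main letter $I$ and a guard $J$ of class $a$,}\label{eq-d1}\\
&\Delta^a(I,J)+\Delta^b(I,J)=O(\varepsilon) &&\text{for } I=(a,i),\ J=(b,j),\ a\ne b,\label{eq-d2}\\
&\Delta^a(I,J)+\varepsilon^2\sum_{b\ne a}\Delta^b(I,J)=0 &&\text{for } I=(a,i),\ J=(a,j),\ i<j.\label{eq-d3}
\end{align}
In~\eqref{eq-d3} we have $\Delta^a(I,J)\leqslant0$, because in $w_a$ the number $p_{IJ}$ takes its largest possible value $1$.

\emph{Step 2: passing to the limit.}
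Since $\ell\leqslant r^2$, we can let $\varepsilon\to0$ along a sequence for which the sequence of letters of $v$ is fixed and the rescaled durations converge.
From now on $v_a$ denotes the limit of the rescaled block, with the arcs of zero duration removed. It is enough to count the arcs of these blocks.
In the limit~\eqref{eq-d1} holds, \eqref{eq-d2} holds with zero on the right, and
\begin{equation}
\label{eq-d4}
\Delta^a(I,J)=0,\qquad \sum_{b\ne a}\Delta^b(I,J)\geqslant0\qquad\text{for } I=(a,i),\ J=(a,j),\ i<j .
\end{equation}
In particular, in $v_a$ all arcs of $(a,i)$ precede all arcs of $(a,i+1)$.
Call the part of a block between the last arc of $(a,c)$ and the first arc of $(a,c+1)$ \emph{the gap} $c$. The gaps $0$ and $n$ are the parts before $(a,1)$ and after $(a,n)$.
Below, the functions $x_I$ are counted from the beginning of the block.

\emph{Step 3: the guards.}
Let $K$ be a guard of class $a$ and let $m_i$ be the mean value of $x_K$ over the arcs of $(a,i)$ in $v_a$. Put $m_0=0$ and let $m_{n+1}$ be the total duration of $K$.
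By~\eqref{eq-d1} these numbers are the same as in $w_a$. There $K$ never occurs in two consecutive gaps, so $m_i=m_{i-1}$ or $m_i=m_{i+1}$ for each $i=1,\dots,n$.
By $(*)$, or by the bounds $m_0\leqslant x_K\leqslant m_{n+1}$ at the two ends, $x_K=m_i$ on all arcs of $(a,i)$.
Hence the guards occur only in the gaps, and their total durations in each gap are the same as in $w_a$.
That is, for $i=1,\dots,n$ the guards $\lambda$ have total duration $1$ in the gap $i-1$, and the guards $\rho$ have total duration $1$ in the gap $i$.

Let $J$ be a main letter of another class. Denote by $\Phi^-_i$ the mean value of $x_J$ over the guards $\lambda$ in the gap $i-1$, and by $\Phi^+_i$ its mean value over the guards $\rho$ in the gap $i$.
Then $\Phi_i^-\leqslant x_J\leqslant\Phi_i^+$ on the arcs of $(a,i)$. By~\eqref{eq-d1}, both $\sum_i\Phi^-_i$ and $\sum_i\Phi^+_i$ have the same value as in $w_a$, namely $1+\dots+n$.
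Therefore $\Phi_i^-=\Phi_i^+$ for all $i$. So $J$ occurs only in the gaps of $v_a$, the function $x_J$ has a constant value $\Phi^a_J(i)$ on the arcs of $(a,i)$, and
\begin{equation}
\label{eq-rows}
\sum_{i=1}^n\bigl(\Phi^a_J(i)-i\bigr)=0 .
\end{equation}
Equation~\eqref{eq-d2} now reads $\Phi^a_{(b,j)}(i)-i=\Phi^b_{(a,i)}(j)-j$.
Summing over $i$ and using~\eqref{eq-rows}, we get $\sum_i\Phi^b_{(a,i)}(j)=nj$ for every $j$.
Thus for $a\ne b$ the main letters of class $a$ have total duration exactly $n$ in each of the $n+1$ gaps of $v_b$.

\emph{Step 4: concavity.}
Fix $a$ and $1\leqslant m<n$. For $b\ne a$ let $z_c=z_c^b$ be the total duration of the letters $(a,1),\dots,(a,m)$ in the gap $c$ of $v_b$.
The sum of the numbers $p_{(a,i)(a,j)}$ of the block $v_b$ over $i\leqslant m<j$ is at most
$$
\sum_{0\leqslant c\leqslant c'\leqslant n}z_c(n-z_{c'})
=n\sum_c(n+1-c)z_c-\frac12\Bigl(\sum_cz_c\Bigr)^2-\frac12\sum_cz_c^2 .
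$$
For the rescaled block $w_b$ this bound is attained, with $z_c=m$ for all $c$.
The sum $\sum_cz_c=m(n+1)$ is the same for both blocks. So is the sum $\sum_c(n-c)z_c=\sum_{i\leqslant m}\sum_j\Phi^b_{(a,i)}(j)$, by~\eqref{eq-rows}. Hence
$$
\sum_{i\leqslant m<j}\Delta^b\bigl((a,i),(a,j)\bigr)\leqslant-\frac12\sum_{c=0}^n(z_c^b-m)^2 .
$$
By~\eqref{eq-d4} the sum of the left sides over $b\ne a$ is nonnegative. So $z^b_c=m$ for all $b\neq a$, $c$ and $m$.
It follows that each of the $kn$ main letters has total duration $1$ in each of the $n+1$ gaps of $k-1$ blocks. Together with the separators this gives more than $k(k-1)n(n+1)$ arcs.

The second assertion is trivial for $r\leqslant81$. For $r>81$ take $k=\lceil\sqrt r/4\rceil$ and $n=\lfloor r/k\rfloor-6$. Then $k,n\geqslant2$ and
$$
k(k-1)n(n+1)\geqslant\Bigl(1-\frac1k\Bigr)(r-7k)(r-6k)\geqslant r^2-13kr-\frac{r^2}{k}\geqslant r^2-\frac{29}{4}r^{3/2}-13r .
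$$
The last expression is at least $r^2-9r^{3/2}$.
\end{proof}

\section{\label{sec-types}Types of extremals in rank $4$}

In Sections~\ref{sec-types}--\ref{sec-faces} the rank is $4$ and $\B=\B_4$. A point $p\in\partial\B$ in the open cube is called \emph{regular} if $\ell(p)\geqslant9$ and, near $p$, we have $\B=\{\varphi\leqslant0\}$ for a smooth function $\varphi$ such that $d_p\varphi\ne0$ and $\varphi$ does not depend on those coordinates $p_{ij}$ for which $\partial\varphi/\partial p_{ij}$ vanishes at $p$.

Regular points are dense in the part of $\partial\B$ that lies in the open cube.
Indeed, $\partial\B$ is a semialgebraic topological $5$-sphere. Its nonsmooth points and its points of length at most $8$ lie in a closed semialgebraic set of dimension at most $4$, which is nowhere dense in $\partial\B$.
Near a smooth point $\B$ occupies exactly one side of $\partial\B$, since $\B$ is the closure of its interior.
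Outside another nowhere dense set, each component of the normal is either nonzero or locally identically zero. Writing $\partial\B$ as a graph near such a point gives $\varphi$.

Fix a regular point $p$ and a shortest word $w$ with endpoint $p$. Define a skew-symmetric matrix by $h_{ij}=\partial\varphi/\partial p_{ij}(p)$ for $i<j$.
The next proposition contains the Pontryagin maximum principle and a version of the second order condition of~\cite{agrachev-gamkrelidze}. At a regular point both have short proofs.

\begin{proposition}
\label{prop-conditions}
$(1)$ There are continuous functions $D_1,\dots,D_4\geqslant0$ of time such that $D_i=0$ on the arcs of $i$ and $\dot D_i=h_{ij}$ on the arcs of $j$.\\
$(2)$ Allow arcs $i^0$ to be inserted in $w$ at moments when $D_i=0$. Let $\tau=(\tau_l)$ be a variation of the durations that has zero sum for each letter and is nonnegative on the inserted arcs. Put
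$$
L_{ij}=\sum(\tau_lt_m+t_l\tau_m),\qquad Q_{ij}=\sum\tau_l\tau_m,\qquad Q=\sum_{i<j}h_{ij}Q_{ij},
$$
where the first two sums are over $l<m$ with $i_l=i$, $i_m=j$.
Suppose that $L_{ij}=0$ for all pairs $\{i,j\}$ with $h_{ij}\neq0$, with at most one exception. Then there is no exception, and $Q\leqslant0$.
\end{proposition}

\begin{proof}
Let $H_i(t)=\sum_jh_{ji}x_j(t)$. Moving a piece of duration $\theta$ of an arc of $i$ from a moment $t$ to a moment $t'$ changes $\varphi$ by $\theta(H_i(t')-H_i(t))+o(\theta)$.
So $H_i$ takes its maximal value on every arc of $i$, and we put $D_i=\max H_i-H_i$.

For small $\theta>0$ the durations $t_l+\theta\tau_l$ give the point $p_{ij}+\theta L_{ij}+\theta^2Q_{ij}$ of $\B$.
We have $\sum_{i<j}h_{ij}L_{ij}=\sum_l\tau_l\max H_{i_l}=0$, so a single exception is impossible.
Since $\varphi$ does not depend on the coordinates with $h_{ij}=0$, its value at this point is $\theta^2Q+o(\theta^2)$. Hence $Q\leqslant0$.
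\end{proof}

The following remarks will be used without reference.
We have $L_{ji}=-L_{ij}$ and $Q_{ji}=-Q_{ij}$. If $\tau$ is supported on a factor of $w$, then $L_{ij}$ and $Q_{ij}$ can be computed within this factor.
A switching from $i$ to $j$, written $ij$, requires $h_{ij}\geqslant0$.
Finally, the sum of $h_{i\,i_l}t_l$ over the arcs between two zeros of $D_i$ vanishes. We call these relations \emph{the return equations}.

Put
$$
a=h_{41},\quad b=h_{12},\quad c=h_{13},\quad d=h_{23},\quad e=h_{24},\quad f=h_{34},\qquad \Pi=ad+ce-bf .
$$
Up to sign, $\Pi$ is the Pfaffian of $(h_{ij})$. The derivatives of the functions $D_i$ are
\begin{equation}
\label{eq-rates}
\begin{array}{c|rrrr}
\text{arc}&1&2&3&4\\ \hline
\dot D_1&0&b&c&-a\\
\dot D_2&-b&0&d&e\\
\dot D_3&-c&-d&0&f\\
\dot D_4&a&-e&-f&0
\end{array}
\end{equation}
\emph{The mirror image} of a word is its reversal followed by the exchange $1\leftrightarrow4$, $2\leftrightarrow3$. This symmetry exchanges $b\leftrightarrow f$ and $c\leftrightarrow e$, and it preserves $a$, $d$ and $\Pi$.

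\begin{proposition}
\label{prop-types}
After a permutation of letters, one of the following cases takes place:\\
$(1)$ the bang-bang type: $a,b,d,f>0$ and $c,e\geqslant0$;\\
$(2)$ the singular type: $a,b,e>0$ and $c=d=f=0$;\\
$(3)$ the mixed type: $a,b,c,e,f>0$ and $d=0$.
\end{proposition}

\begin{proof}
Draw an arrow $i\to j$ if $h_{ij}>0$. If $i\to j$ and no arrow enters $i$, then $D_i$ is nondecreasing and it increases strictly on the arcs of $j$. So no arc of $j$ precedes an arc of $i$, and $p_{ji}=0$.
This is impossible in the open cube. By this argument and its reversal, every nonisolated vertex has both an incoming and an outgoing arrow. Hence there is a directed cycle.

If there is a cycle of length $4$, label it $1\to2\to3\to4\to1$. A cyclic shift of the labels rotates the vector $(c,e)$ through a right angle, so we can achieve $c,e\geqslant0$.
Otherwise there is a directed triangle. If the remaining vertex, labeled $3$, is isolated, we get the singular type.
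If not, then $i\to3\to j$ for two vertices $i,j$ of the triangle. As there is no cycle of length $4$, we have $j\to i$, and no arrow joins $3$ to the third vertex of the triangle. With $i=1$, $j=4$ this is the mixed type.
\end{proof}

For a single letter $S$, the next statement is essentially the second order computation of~\cite{podobryaev}.

\begin{proposition}
\label{prop-triangle}
Let $h_{ij}>0$. Let $S$ be either one letter different from $i,j$, or, for the mixed type and $(i,j)=(4,1)$, a nonempty word in the letters $2,3$.
Then $w$ has no factor $i\,j\,S\,i\,j$ at the end of which $D_k=0$ for all letters $k$ of $S$. In particular, $w$ has no factor $ijkijk$ with three different letters and $h_{ij}>0$.
\end{proposition}

\begin{proof}
Write the factor as $i\,j^{\,t}\,S\,i^{\,t'}j^{\,t''}$ and let $z_k$ be the total duration of $k$ in $S$. The return equations are
$$
h_{ij}t=\sum_kh_{ki}z_k,\qquad h_{ij}t'=\sum_kh_{jk}z_k,\qquad h_{ki}t'=h_{jk}t'' .
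$$
They imply $t=t''$. Append arcs $k^0$ for the letters $k$ of $S$ and take $\tau=(-t',-t'',-z,t',t'',z)$, where $z=(z_k)$.
Within the factor $p_{ji}=tt'$, $p_{ki}=z_kt'$ and $p_{kj}=z_kt''$. So $L_{ji}=L_{ki}=L_{kj}=0$, and
$$
Q=h_{ij}t't''+\sum_kz_k(h_{jk}t''-h_{ki}t')=h_{ij}t't''>0 .
$$
This contradicts Proposition~\ref{prop-conditions}.
\end{proof}

\section{\label{sec-bang}Bang-bang trajectories}

Assume that $a,b,d,f>0$ and consider the functions
$$
U=(bf-ce)D_1+a(bD_3-cD_2),\qquad V=(ce-bf)D_4+a(eD_3-fD_2).
$$
By~\eqref{eq-rates} they are constant on the arcs of $1$ and $4$, and
\begin{equation}
\label{eq-monotone}
(\dot U,\dot V)=-\Pi\,(b,e)\ \text{ on the arcs of } 2,\qquad (\dot U,\dot V)=-\Pi\,(c,f)\ \text{ on the arcs of } 3 .
\end{equation}
At a switching $ij$ we have $D_i=D_j=0$ and $h_{ij}\geqslant 0$. Since $d>0$, we also have $D_3>0$ at the start of an arc of $2$, and $D_2>0$ at the end of an arc of $3$. Therefore
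\begin{equation}
\label{eq-signs}
U>0\ \text{ at } 12,\qquad U\leqslant0\ \text{ at }13,\qquad V\geqslant0\ \text{ at }24,\qquad V<0\ \text{ at }34 .
\end{equation}

\begin{proposition}
\label{prop-ten}
Let $a,b,d,f>0$, with no assumption on $c$ and $e$. Then none of the words
$$
2341234123,\qquad 1241234123,\qquad 2412341234,\qquad 1341234124
$$
is a factor of $w$.
\end{proposition}

\begin{proof}
Each of these words contains the factor
$Z=4^{\delta_0}1^{\alpha_1}2^{\beta_1}3^{\gamma_1}4^{\delta_1}1^{\alpha_2}2^{\beta_2}$. Its return equations are
\begin{equation}
\label{eq-return}
a\alpha_1=e\beta_1+f\gamma_1,\qquad a\delta_1=b\beta_1+c\gamma_1,\qquad b\alpha_2=d\gamma_1+e\delta_1 ,
\end{equation}
and they imply
\begin{equation}
\label{eq-alpha}
ab(\alpha_2-\alpha_1)=\Pi\gamma_1 .
\end{equation}
In each case we give a variation $\tau$ of the ten arcs that contradicts Proposition~\ref{prop-conditions}.

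\medskip
\emph{The word $2\,3\,Z\,3$.}
Choose a nonzero solution $(\xi,\eta,\zeta)$ of the two equations $\delta_0\xi+\delta_1\eta=\delta_1\zeta$ and $\alpha_1\xi+\alpha_2\eta=\alpha_1\zeta$. Put
$$
\tau=\bigl(\beta_1\xi,\ \gamma_1\xi,\ \delta_1\zeta,\ \alpha_1\zeta,\ \beta_1(\eta-\xi),\ \gamma_1(\eta-\xi),\ -\delta_1\zeta,\ -\alpha_1\zeta,\ -\beta_1\eta,\ -\gamma_1\eta\bigr).
$$
Then $L_{14}=L_{21}=L_{24}=L_{31}=L_{34}=0$, and
$$
Q=a\alpha_1\delta_1\zeta^2+d\beta_1\gamma_1(\xi^2-\xi\eta+\eta^2)
+\zeta(\xi-\eta)\bigl[\delta_1(e\beta_1+f\gamma_1)-\alpha_1(b\beta_1+c\gamma_1)\bigr].
$$
The bracket vanishes by~\eqref{eq-return}, so $Q>0$.

\medskip
The next two words contain $2\,Z\,3$, which gives the return equations
\begin{equation}
\label{eq-return2}
e\delta_0=b\alpha_1,\qquad f\delta_1=c\alpha_2+d\beta_2 .
\end{equation}
In particular, $e>0$. A switching $24$ precedes a switching $34$, so $\Pi>0$ by~\eqref{eq-monotone} and~\eqref{eq-signs}. From~\eqref{eq-return} and~\eqref{eq-return2} we get
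\begin{equation}
\label{eq-beta}
bd(\beta_1-\beta_2)=\Pi\delta_1>0 .
\end{equation}

\emph{The word $1\,2^{\beta_0}Z\,3$.}
Here also $b\beta_0=a\delta_0$. Hence $e\beta_0=a\alpha_1>e\beta_1$, so $\beta_0>\beta_1$.
Put $\kappa=\delta_1/\delta_0$, $\xi=\kappa(\alpha_1-\alpha_2)$, $\eta=\kappa(\beta_1-\beta_2)$ and
$$
\tau=(\xi,\ \eta,\ \delta_1,\ \alpha_2-\xi,\ \beta_2-\eta,\ \gamma_1,\ -\delta_1,\ -\alpha_2,\ -\beta_2,\ -\gamma_1).
$$
Then $L_{14}=L_{24}=L_{31}=L_{32}=L_{34}=0$. Therefore also $L_{12}=0$, that is,
\begin{equation}
\label{eq-L12}
\alpha_1\eta-\beta_0\xi=\alpha_2(\beta_1-\beta_2).
\end{equation}
The terms of $Q$ that involve the letter $3$ add up to $\gamma_1(c\alpha_2+d\beta_2-f\delta_1)=0$. Using $a\delta_1=b\kappa\beta_0$, $e\delta_1=b\kappa\alpha_1$, \eqref{eq-return} and~\eqref{eq-L12}, we find
$$
Q=b\bigl(\xi\eta+\alpha_2(\beta_2-\eta)\bigr)-a\delta_1(\xi-\alpha_2)+e\delta_1(\eta-\beta_2)
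=b\xi\eta+d\gamma_1\beta_2+b\kappa\beta_0\alpha_2 .
$$
We have $0<\eta<\kappa\beta_0$ by~\eqref{eq-beta}, and then $\xi>-\alpha_2$ by~\eqref{eq-L12}. So $\xi\eta>-\kappa\beta_0\alpha_2$ and $Q>0$.

\medskip
\emph{The word $2\,Z\,3^{\gamma_2}4$.}
Here also $a\alpha_2=e\beta_2+f\gamma_2$, which leads to $df(\gamma_2-\gamma_1)=\Pi\alpha_2$. Together with~\eqref{eq-alpha} this gives
$$
\Delta:=\alpha_1\gamma_2-\alpha_2\gamma_1=\Pi\Bigl(\frac{\alpha_1\alpha_2}{df}-\frac{\gamma_1^2}{ab}\Bigr)>0,
$$
because $a\alpha_1>f\gamma_1$ and $b\alpha_2>d\gamma_1$. Put
$$
\xi=\frac{\delta_1\alpha_2(\gamma_2-\gamma_1)}{\Delta}>0,\qquad
\eta=\frac{\alpha_2(\beta_1-\beta_2)}{\alpha_1}>0,\qquad
\zeta=\frac{\delta_1\gamma_1(\alpha_1-\alpha_2)}{\Delta}<0,
$$
so that $\alpha_1\xi+\alpha_2\zeta=\alpha_2\delta_1$ and $\gamma_1\xi+\gamma_2\zeta=\gamma_1\delta_1$. Take
$$
\tau=(\eta,\ \xi,\ \alpha_2,\ \beta_2-\eta,\ \gamma_1,\ \zeta-\xi,\ -\alpha_2,\ -\beta_2,\ -\gamma_1,\ -\zeta).
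$$
Then $L_{21}=L_{31}=L_{32}=L_{41}=L_{43}=0$, and
$$
Q=\gamma_1(c\alpha_2+d\beta_2)+b\alpha_2(\beta_2-\eta)+e\xi\eta+(\xi-\zeta)(a\alpha_2-e\beta_2-f\gamma_1).
$$
The last factor equals $f(\gamma_2-\gamma_1)=\Pi\alpha_2/d=b\alpha_1\eta/\delta_1$, by~\eqref{eq-beta}. Hence
$$
Q=f\gamma_1\delta_1+b\alpha_2\beta_2+e\xi\eta-\frac{b(\alpha_1+\alpha_2)}{\delta_1}\,\eta\zeta>0 .
$$

\emph{The word $1\,3^{\gamma_0}Z\,4$.}
The additional return equations are
$$
c\gamma_0=a\delta_0,\qquad f\delta_0=c\alpha_1+d\beta_1,\qquad a\alpha_2=e\beta_2 .
$$
So $c,e>0$ and $af(\delta_0-\delta_1)=\Pi\beta_1$. A switching $13$ precedes a switching $12$, so $\Pi<0$.
Therefore the numbers $\xi=\gamma_1(\alpha_1-\alpha_2)/\gamma_0$ and $\zeta=\beta_1(\delta_1-\delta_0)/\beta_2$ are positive. Take
$$
\tau=(\xi,\ \gamma_1,\ \delta_0,\ \alpha_2-\xi,\ \beta_1,\ -\gamma_1,\ \zeta-\delta_0,\ -\alpha_2,\ -\beta_1,\ -\zeta).
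$$
Then $L_{13}=L_{21}=L_{23}=L_{42}=L_{43}=0$, and
$$
Q=b\beta_1\alpha_2-d\beta_1\gamma_1+f\delta_0\gamma_1+c\gamma_1(\xi-\alpha_2)-e\beta_1(\delta_0-\zeta)-a\bigl(\delta_0\xi+\alpha_2(\zeta-\delta_0)\bigr).
$$
Substituting $a\delta_0\xi=c\gamma_1(\alpha_1-\alpha_2)$ and $a\alpha_2\zeta=e\beta_1(\delta_1-\delta_0)$ and using the return equations, we obtain
$Q=d\beta_1\gamma_1+a\alpha_2\delta_0+c\gamma_1\xi+e\beta_1\zeta>0$.
\end{proof}

\begin{proposition}
\label{prop-bang}
For the bang-bang type, up to a permutation of letters and reversal, $w$ is one of the words
$124123412$, $241234123$, $123412341$.
\end{proposition}

\begin{proof}
If $c=0$, then the letters $1$ and $3$ are never adjacent. Otherwise $D_1=D_3=0$ on a maximal factor in these two letters. This factor is adjacent to an arc of $2$ or $4$, on which $\dot D_1$ and $\dot D_3$ are nonzero and have opposite signs. So one of $D_1,D_3$ would take negative values.
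In the same way, $2$ and $4$ are never adjacent if $e=0$.
Thus the only possible switchings are $12,13,23,24,34,41$, and $w$ is a factor of a product of the blocks $124$, $1234$, $134$.

Let $\Pi>0$. By~\eqref{eq-monotone} and~\eqref{eq-signs}, all switchings $12$ precede all switchings $13$, and all switchings $24$ precede all switchings $34$.
We can complete the first block of $w$ without adding switchings $13$ or $34$, and the last block without adding $12$ or $24$.
Hence $w$ is a factor of a word $(124)^k(1234)^l(134)^m$, where the exponents of brackets denote repetition. Since $p_{32}>0$, we have $l\geqslant2$.

Let $\Pi\leqslant0$. Then $U$ and $V$ are nondecreasing and $bf-ce>0$. At the end of an arc of $2$ we have $D_2=0$ and $D_1>0$, so $U>0$. At the start of an arc of $3$ we have $D_3=0$ and $D_4>0$, so $V<0$.
Thus no switching $13$ comes after an arc of $2$, and no switching $24$ comes before an arc of $3$.
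Complete the first block without adding the letter $2$, and the last block without adding the letter $3$.
We see that $w$ is a factor of a word $(134)^k(1234)^l(124)^m$. Since $p_{23}>0$, we have $l\geqslant1$.

All four letters occur in $w$, so by Proposition~\ref{prop-triangle} it is a factor of
$$
124\,(1234)^l\,134,\quad l\geqslant2,\qquad\text{or}\qquad 4134\,(1234)^l\,1241,\quad l\geqslant1 .
$$
Both words coincide with their mirror images. Up to the mirror symmetry, a factor with ten arcs either has period $4$ or is one of
$$
1241234123,\quad 2412341234,\quad 4134123412,\quad 1341234123,\quad 1341234124 .
$$
The cyclic shift $i\mapsto i+1$ takes the third and the fourth of these words to the first and the second.
Cyclic shifts and the mirror symmetry preserve the condition $a,b,d,f>0$. So Proposition~\ref{prop-ten} excludes all factors with ten arcs, and $w$ has exactly nine arcs.
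Up to the mirror symmetry, it has period $4$ or is one of $124123412$, $241234123$, $413412341$, $134123412$. The same shift takes the last two words to the first two.
\end{proof}

\section{\label{sec-singular}Singular and mixed trajectories}

\begin{proposition}
\label{prop-singular}
For the singular type, up to a permutation of letters, $p$ is the endpoint of a word obtained from $12312$ by adding at most four arcs of the letter $4$ between its arcs or at its ends.
\end{proposition}

\begin{proof}
In the labeling of Proposition~\ref{prop-types}, the arcs of $3$ affect neither $\varphi$ nor the functions $D_i$.
Delete them and merge equal adjacent letters. The resulting word $w'$ follows the cyclic order $1,2,4$. The proof of Proposition~\ref{prop-triangle} applies to it, so $w'$ has at most five arcs.

The vector $(x_1,x_2,x_4)$ moves along a segment on each arc of $w'$. Hence an arc of $3$ that lies inside an arc of $w'$ can be divided between the two ends of that arc without changing $p$.
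After this, the argument of Proposition~\ref{prop-caratheodory} leaves at most four arcs of $3$.
\end{proof}

Note that any word in two letters $i,j$ has the same endpoint as some word $iji$, since for fixed $x_i,x_j$ the latter realizes every value $p_{ij}\in[0,x_ix_j]$.

\begin{proposition}
\label{prop-mixed}
For the mixed type, up to a permutation of letters and reversal, $p$ is the endpoint of one of the words
$$
1\,S\,41\,S'\,4,\qquad 241\,232\,413,\qquad 1241\,232\,41,
$$
where $(S,S')=(232,32)$ or $(23,232)$.
\end{proposition}

\begin{proof}
Call the maximal factors of $w$ in the letters $2,3$ \emph{middles}. The possible switchings show that $w$ is a factor of a word $41S_141S_2\cdots$, where the $S_m$ are nonempty words in $2,3$.
Each middle has at most three arcs, and $D_2,D_3$ are constant on it. Along the factor $4^\delta1^\alpha$ between two consecutive middles, the vector $(D_2,D_3)$ changes by
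\begin{equation}
\label{eq-jump}
(e\delta-b\alpha,\ f\delta-c\alpha).
\end{equation}
Exchanging the letters $2$ and $3$ if necessary, we may assume that $\Pi=ce-bf\geqslant0$.

\emph{Let $\Pi=0$.} Then the two entries of~\eqref{eq-jump} have the same sign. Since $\min(D_2,D_3)=0$ on every middle, both entries vanish.
Both letters $2$ and $3$ occur in $w$, so $D_2=D_3=0$ on all middles.
Proposition~\ref{prop-triangle} and its mirror image exclude the factors $41S41S'$ and $S'41S41$, where $S,S'$ are middles.
A word $41S41$ has at most seven arcs, so $w$ is a factor of $1S41S'4$.
Let $\beta,\gamma$ and $\beta',\gamma'$ be the total durations of $2,3$ in $S$ and in $S'$. The order of arcs inside the middles affects only $p_{23}$, to which it contributes a number from $[0,\beta\gamma+\beta'\gamma']$.
The pairs $(232,32)$ and $(23,232)$ cover this interval.

\emph{Let $\Pi>0$.} If $D_3=0$ on a middle, then $f\delta\geqslant c\alpha$ in~\eqref{eq-jump}. Hence $e\delta>b\alpha$, and the next middle does not contain $2$.
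Let $S$ be the first middle that contains $3$. Then all earlier middles are $2$ and all later middles are $3$. Since $p_{32}>0$, the middle $S$ contains both letters.
By Proposition~\ref{prop-triangle} and its mirror image, $w$ is a factor of $1241\,S\,4134$.

Suppose that $w$ contains a factor $1\,2^{\beta_0}4^{\delta_0}1^{\alpha_1}S\,4^{\delta_1}1^{\alpha_2}3$. Let $\beta_1,\gamma_1$ be the total durations of $2,3$ in $S$. The return equations are
$$
b\beta_0=a\delta_0,\quad e\delta_0=b\alpha_1,\quad a\alpha_1=e\beta_1+f\gamma_1,\quad a\delta_1=b\beta_1+c\gamma_1,\quad f\delta_1=c\alpha_2 .
$$
They give $\beta_0-\beta_1=f\gamma_1/e$ and $\xi:=\alpha_1-\alpha_2=\Pi\beta_1/(ac)<e\beta_1/a$. With $\kappa=\delta_0/\delta_1$ take
$$
\tau=\bigl(\xi,\ \beta_1,\ \delta_0,\ \kappa\alpha_2-\xi,\ [-\beta_1,\ \kappa\gamma_1],\ -\delta_0,\ -\kappa\alpha_2,\ -\kappa\gamma_1\bigr),
$$
where the two entries in square brackets are applied to one arc of $2$ and one arc of $3$ in $S$.
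Then $L_{14}=L_{31}=L_{34}=L_{42}=0$, and there is no condition on $L_{23}$ because $d=0$. The terms of $Q$ that involve the letter $3$ cancel, and
\begin{align*}
Q&=e\delta_0\beta_1+(b\beta_1-a\delta_0)(\xi-\kappa\alpha_2)\\
&=b\alpha_1\beta_1+\frac{bf\gamma_1}{e}(\kappa\alpha_2-\xi)>b\beta_1\Bigl(\alpha_1-\frac{f\gamma_1}{a}\Bigr)>0 .
\end{align*}
This contradiction excludes the factor $1241S413$ and its mirror image $241S4134$. So $w$ has at most six arcs outside $S$.
As $\ell(p)\geqslant9$, it is $241S413$, or $1241S41$, or the mirror image of the latter. Finally, we replace $S$ by $232$.
\end{proof}

\section{\label{sec-faces}Faces of the section}

\begin{proposition}
\label{prop-curved}
Let $p\in\partial\B$ lie in the open cube. Then $\ell(p)\leqslant9$. Up to a permutation of letters and reversal, $p$ is the endpoint of one of the words of Table~$\ref{table}$ and satisfies the corresponding equation.
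\end{proposition}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|l|l}
&word&equation\\ \hline
1&$12312$ and four arcs of $4$&$p_{21}=p_{23}p_{31}$\\ \hline
2&$1\,S\,41\,S'\,4$&$p_{41}(p_{21}-p_{31})(p_{43}-p_{42})=(p_{21}p_{43}-p_{31}p_{42})^2$\\ \hline
3&$241\,232\,413$&$p_{14}(p_{31}p_{42}-p_{12}p_{34})^2=p_{12}p_{34}(p_{31}-p_{34})(p_{42}-p_{12})$\\ \hline
4&$1241\,232\,41$&$p_{43}^2(p_{13}-p_{12})=(p_{13}-p_{14})(p_{43}-p_{42})$\\ \hline
5&$124123412$&$p_{43}^2(p_{21}-p_{23}p_{31})=(p_{13}-p_{14})(p_{24}-p_{23}p_{34})$\\ \hline
6&$241234123$&$\operatorname{Res}_z(P_1,P_2)=0$, where $P_1=p_{14}z^2-p_{34}(z-p_{31})$,\\
&&$P_2=(p_{12}z-p_{32})(z-p_{34})-(p_{42}z-p_{32})(z-p_{31})$\\ \hline
7&$123412341$&$(p_{32}E+p_{43}F)^2=p_{42}EF$, where\\
&&$E=(p_{43}-p_{42})(p_{31}-p_{41})$, $F=(p_{32}-p_{42})(p_{21}-p_{31})$
\end{tabular}
\caption{Words with nine arcs and the hypersurfaces that contain their endpoints. Here $p_{ji}=1-p_{ij}$, and $(S,S')=(232,32)$ or $(23,232)$.}
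\label{table}
\end{table}

\begin{proof}
For regular points the words are given by Propositions~\ref{prop-bang}--\ref{prop-mixed}.
Regular points are dense in this part of $\partial\B$, and the endpoints in $\B$ of the words with a given sequence of letters form a compact set. So the same words, possibly with zero durations, serve for all $p$.

The equations follow from~\eqref{eq-p}. We mark the durations that are needed; a middle with total durations $\beta,\gamma$ of the letters $2,3$ is written as $S^{\beta,\gamma}$.
\begin{enumerate}
\item For $1\,2^\beta3\,1^\alpha2$ both sides equal $\alpha\beta$.
\item For $1\,S^{\beta,\gamma}4^\delta1^\alpha S'4$ both sides equal $\alpha^2\delta^2(\beta-\gamma)^2$.
\item For $2\,4\,1^\alpha S^{\beta,\gamma}4^\delta1\,3$ both sides equal $\alpha\delta\beta^2\gamma^2(1-\alpha-\delta)^2$.
\item For $1\,2^\beta4^\delta1^\alpha S^{1-\beta,1}4\,1$ both sides equal $\alpha\beta\delta^2$.
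\item For $1\,2^\beta4^\delta1^\alpha2\,3\,4\,1\,2$ both sides equal $\alpha\beta\delta^2$.
\item For $2\,4\,1\,2^\beta3^z4^\delta1^\alpha2\,3$ both terms of $P_1$ equal $z^2\delta(1-\alpha)$, and both terms of $P_2$ equal $z^2\beta(1-\alpha)(1-\delta)$. So $z$ is a common root.
\item For $1\,2^\beta3^\gamma4^\delta1^\alpha2\,3\,4\,1$ both sides equal $p_{42}^2\alpha^2(\beta-\gamma)^2(\gamma-\delta)^2$.\qedhere
\end{enumerate}
\end{proof}

It remains to treat the flat faces and the interior. Recall that a word in three letters can be shortened to six arcs, by Proposition~\ref{prop-upper}.

\begin{proposition}
\label{prop-flat}
In rank $4$ we have $\ell\leqslant9$ on $\partial\A$ and $\ell\leqslant10$ on $\A$.
\end{proposition}

\begin{proof}
First let $p\in\B$ lie on two facets of the cube, $p_{ij}=p_{kl}=1$. We claim that $\ell(p)\leqslant8$.
In a word with endpoint $p$, some letter entirely precedes two other letters or entirely follows two other letters.
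This is clear if the pairs $\{i,j\}$ and $\{k,l\}$ intersect. If they are disjoint, then the one of $i,k$ whose last arc comes earlier precedes both $j$ and $l$.
By symmetry, let $1$ precede $2$ and $3$. The word is then a word in $1,4$ followed by a word in $2,3,4$.
Replace the first part by $414$ and join its last arc to the second part. This gives at most $2+6$ arcs.

Now take any $p\in\B$, regarded as a point of $\A$. Since $\A$ is closed, there is a largest $t\in[0,1]$ such that $p=g\cdot1^t$ with $g\in\A$. We have $\ell(p)\leqslant\ell(g)+1$.
If $t=1$, then $g$ involves only three letters and $\ell(p)\leqslant7$.
Otherwise a dilation takes $g$ to a point $p'\in\B$ of the same length. By the maximality of $t$, the point $p'$ is a limit of points outside $\B$, so $p'\in\partial\B$. All these points have the same coordinate $p_{23}$ as $p$.

Suppose that $p$ lies on a facet of the cube. We may assume that $p_{23}=1$.
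For any ball $O$ centered at $p'$, the convex set $O\cap\{p_{23}<1\}$ meets the complement of $\B$, which is open. By Proposition~\ref{prop-ball} it also meets the interior of $\B$. Hence it meets $\partial\B$.
So $p'$ either lies on a second facet of the cube or is a limit of points of $\partial\B$ from the open cube.
In the first case $\ell(p')\leqslant8$ by the claim above.
In the second case, by Proposition~\ref{prop-curved}, we may assume that these points are the endpoints of words with a fixed sequence of nine letters and convergent durations.
In this sequence some arc of $3$ precedes some arc of $2$. Since $p'_{32}=0$, one of these two arcs has zero duration in the limit, and again $\ell(p')\leqslant8$. Thus $\ell(p)\leqslant9$.

Together with Proposition~\ref{prop-curved} this gives $\ell\leqslant9$ on $\partial\B$. Then $\ell(p)\leqslant\ell(g)+1\leqslant10$ for every $p\in\B$.
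Dilations extend these bounds to all points of $\partial\A$ and $\A$ with positive $x_1,\dots,x_4$. The other points have length at most $6$.
\end{proof}

\section{\label{sec-conclusion}Conclusion}

We collect the results in one statement. As before, switchings are counted for controls that follow one generator at a time.

\begin{theorem}
\label{th-main}
$(1)$ For every $r\geqslant2$ the attainable set $\A$ of system~\eqref{eq-system} is closed and semialgebraic. Its section $\B_r$ is a topological ball that is star-shaped about the center of the cube.\\
$(2)$ The boundary of $\B_4$ is contained in the union of the facets of the cube $[0,1]^6$, the seven hypersurfaces of Table~$\ref{table}$, and their images under permutations of the indices and the exchange $p_{ij}\leftrightarrow p_{ji}$.
Up to these symmetries, every boundary point in the open cube is the endpoint of a word from the table.\\
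$(3)$ In rank $4$ every point of $\partial\A$ is reached with at most $8$ switchings, and every point of $\A$ with at most $9$ switchings. Neither number can be reduced.\\
$(4)$ For every $r\geqslant3$,
$$
r^2-9r^{3/2}\leqslant s_\partial(r)\leqslant s(r)\leqslant r^2-r-1 .
$$
In particular, $s_\partial(r)/\dim G$ and $s(r)/\dim G$ tend to $2$ as $r\to\infty$.
\end{theorem}

\begin{proof}
Item (1) follows from Propositions~\ref{prop-caratheodory} and~\ref{prop-ball}, item (2) from Proposition~\ref{prop-curved}, item (3) from Propositions~\ref{prop-flat} and~\ref{prop-ball}, and item (4) from Propositions~\ref{prop-upper} and~\ref{prop-lower}.
\end{proof}

By items (1) and (2), the set $\B_4$ is the closure of a union of cells into which the listed hypersurfaces divide the cube.
We have not determined which part of each hypersurface lies on the boundary, and we do not claim that every row of the table is necessary.
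We also do not know the smallest rank in which $s(r)$ exceeds $\dim G-1$.

\end{document}
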